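\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mE{\mathrm{E}}
\def\mP{\mathrm{P}}
\def\eps{\varepsilon}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}

\title{Two-armed bandit problem:\\ a limiting description of optimal strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-armed bandit with incomes from a one-parameter exponential family in the domain of close distributions. Its normalized Bayesian risk is known to converge to a generalized solution of a degenerate partial differential equation. We prove that the optimal strategies converge too. For every prior with bounded support, with arbitrary dependence between the arms, the Bayesian decision rule converges to a threshold rule with a continuous switching surface. This rule determines a unique allocation process driven by two Brownian motions, and a sequence of strategies is asymptotically Bayesian if and only if it converges to that process. The limit does not depend on the family of incomes and is the same for one-by-one and batch processing. Minimax strategies also have a unique, non-randomized limit. The limiting risk is always continuously differentiable. It is a classical solution of the equation for shift-invariant priors, but not for some normal priors, and we determine exactly which.
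\end{abstract}

\section{Introduction}\label{intro}

Let $\xi_1,\dots,\xi_N$ be the incomes of a two-armed bandit (see \cite{BF,PS}). When action $\ell\in\{1,2\}$ is applied, the income is drawn, independently of the past, from the member with mean $m_\ell$ of a natural one-parameter exponential family. The leading example is the exponential density $m_\ell^{-1}e^{-x/m_\ell}$, $x\ge0$. Other examples are the Bernoulli and Poisson families and the Gaussian family with known variance. Fix an interior value $m$ of the mean and let $D>0$ be the corresponding variance. In the domain of close distributions,
\[
m_\ell=m+(D/N)^{1/2}v_\ell,\qquad v=(v_1,v_2),\qquad \Delta=v_1-v_2 .
\]

The data are processed in batches of size $B=B_N$, where $B$ divides $N$ and $\eps=B/N\to0$. One-by-one processing is the case $B=1$. A strategy $\sigma$ chooses one action for each batch, possibly at random, using the incomes observed before. Write $a^\pm=\max(\pm a,0)$. If $T$ is the fraction of the data given to action 1, the regret is
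\begin{equation}\label{regret}
L_N(\sigma,v)=N\max(m_1,m_2)-\mE_{\sigma,v}\sum_{n=1}^N\xi_n
=(DN)^{1/2}\bigl(\Delta^+-\Delta\,\mE_{\sigma,v}T\bigr).
\end{equation}
The Bayesian risk for a prior $\rho$ and the minimax risk on a set $\Theta$ are
\[
R_N(\rho)=\inf_\sigma\int L_N(\sigma,v)\,\rho(dv),\qquad
R_N^M(\Theta)=\inf_\sigma\sup_{v\in\Theta}L_N(\sigma,v).
\]
A sequence of strategies is \emph{asymptotically Bayesian}, or \emph{asymptotically minimax}, if it attains the corresponding risk up to $o(N^{1/2})$. We assume throughout that $\rho$ charges both half-planes $\Delta>0$ and $\Delta<0$. Otherwise a best action is known in advance.

Kolnogorov and Grunev \cite{KG} expanded the Bellman equation of the exponential bandit by Taylor's formula. They arrived at the same second order partial differential equation as in the Gaussian case \cite{K18} (see also \cite{K20}), and read off a limiting strategy from it. Their derivation presupposes that the risk is smooth. For the risk itself a rigorous theorem is now available. Adusumilli \cite{Ad} proved its convergence to the viscosity solution in much more general models and constructed nearly optimal piecewise constant strategies; see also \cite{ZIY}.

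Less is known about what optimal strategies do. Diffusion limits of the allocation process have been obtained for particular algorithms: Thompson sampling and other smoothly randomized rules \cite{KW,FG}, and an upper confidence bound rule \cite{KZ}. The optimal strategy is understood in cases where it is explicit. It is myopic in the symmetric two-point problem (see \cite{KK}), and it is an index rule for independent arms with geometric discounting \cite{Kar,Man}. For a finite horizon and a general prior, neither its uniqueness in the limit nor its convergence was known, as far as we are aware. There are two obstacles. The regret depends only on the final counts, so it does not obviously determine the order of the actions. Also, the limiting feedback is discontinuous, and each of the two controlled diffusions is degenerate.

We prove uniqueness and convergence for every bounded prior (Theorem~\ref{main}) and for the minimax problem (Theorem~\ref{minimax}). Thus the exponential and Gaussian bandits have the same limiting decision rule and the same limiting law of the whole controlled process. We also examine the smoothness presupposed in \cite{KG}. First derivatives are always continuous (Theorem~\ref{smooth}), but second derivatives can be discontinuous even for a normal prior (Theorem~\ref{classical}).

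Several tools are borrowed. The recursion for the advantage of an action, and its use to prove monotonicity, go back to work on the Bernoulli bandit \cite{FZ,Berry}. Continuous-time strategies are defined as in \cite{Man}. Semiconvexity is a standard source of regularity in stochastic control \cite{Kry}, and taking the maximum and minimum of two optimizers is a standard lattice argument \cite{Top}.

The paper is organized as follows. Section~\ref{rec} contains the recursive equation, and Section~\ref{lim} the limiting problem and the main results. Smoothness of the risk is proved in Section~\ref{reg}, the switching surface is constructed in Section~\ref{surf}, and convergence of strategies is proved in Section~\ref{conv}. Section~\ref{class} deals with classical solutions.

\section{Recursive equation}\label{rec}

Suppose action $\ell$ has been applied $n_\ell$ times with cumulative income $X_\ell$. The state is $z=(x_1,x_2,t_1,t_2)$, where $x_\ell=(X_\ell-n_\ell m)/(DN)^{1/2}$ and $t_\ell=n_\ell/N$. We also use the coordinates
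\[
u=x_1+x_2,\qquad y=x_1-x_2,\qquad q=t_1-t_2,\qquad s=t_1+t_2,
\]
and write $H=1-s$ for the remaining horizon. A \emph{line} is a set of states with fixed $(u,q,s)$. The state $z+\delta e$ is obtained from $z$ by increasing $y$ by $\delta$ along its line.

Let $K$ be the cumulant generating function of $(\xi-m)/D^{1/2}$ when the mean is $m$. For a scalar $a$, define $\alpha_N(a)$ by $K'(N^{-1/2}\alpha_N)=N^{-1/2}a$, and put $\beta_N=NK(N^{-1/2}\alpha_N)$. The likelihood ratio of $v$ to $0$ and its limit are
\[
\Lambda^N_v(z)=\exp\sum_{\ell}\bigl(\alpha_N(v_\ell)x_\ell-\beta_N(v_\ell)t_\ell\bigr),\qquad
\Lambda_v(z)=\exp\sum_\ell\bigl(v_\ell x_\ell-v_\ell^2t_\ell/2\bigr).
\]
The convergence is locally uniform, and $\Lambda^N=\Lambda$ for Gaussian incomes. Note that $\alpha_N'>0$ and $\beta_N'(a)=a\alpha_N'(a)$. We use these formulas for all real $x_\ell,t_\ell$. The symbols $\mP,\mE$ without a subscript refer to $v=0$.

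We treat two cases.
\begin{itemize}
\item[(A)] The family is arbitrary and $\rho$ is a probability measure on $[-M,M]^2$.
\item[(B)] The incomes are Gaussian and $\rho$ is any $\sigma$-finite measure.
\end{itemize}
Let $Q$ be the interior of the set where $s<1$ and $\int\Lambda_v(z)\rho(dv)<\infty$. In case (A), $Q=\{s<1\}$. For every finite $\rho$, $Q$ contains $Q_+=\{t_1>0,\ t_2>0,\ s<1\}$.

Let $\eta$ be the increment of $x_\ell$ over one batch when $v=0$. Put
\[
P_1F(z)=\mE F(z+(\eta,0,\eps,0)),\qquad P_2F(z)=\mE F(z+(0,\eta,0,\eps)).
\]
These operators commute and preserve $\Lambda_v^N$. We have $\mE\eta=0$, $\mE\eta^2=\eps$ and $\mE\exp(c|\eta|\eps^{-1/2})\le C$ for some $c,C>0$. Locally in time, $\int(1+|v|)^5\Lambda^N_v\rho(dv)$ is at most $Ce^{C|x|}$ in case (A). It is at most $Ce^{C|x|^2}$ in case (B), where $\eta$ is Gaussian. So the event $|\eta|>\eps^{1/4}$ contributes $o(\eps)$ to all one-step expectations below, and we neglect it without further comment.

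A \emph{grid state} is one for which $H/\eps$ is a nonnegative integer. Let $\sigma$ be a strategy for the remaining $H/\eps$ batches, and let $T$ be $\eps$ times the number of them given to action 1. Define the payoff and the value
\begin{equation}\label{UN}
J_N(\sigma,z)=\int\Delta\,\Lambda^N_v(z)\,\mE_{\sigma,v}T\,\rho(dv),\qquad U_N(z)=\sup_\sigma J_N(\sigma,z).
\end{equation}
In case (A), \eqref{regret} gives $R_N(\rho)=(DN)^{1/2}(\int\Delta^+d\rho-U_N(0))$. Let $h_N=\int\Delta\Lambda_v^N\rho(dv)$. The Bellman equation is
\[
U_N=\max(\eps h_N+P_1U_N,\ P_2U_N),\qquad U_N=0\ \text{ at }s=1 .
\]
Define the advantage of action 1 by $w_N=h_N+(P_1U_N-P_2U_N)/\eps$. The Bayesian action is 1 if $w_N>0$ and 2 if $w_N<0$. We have
\begin{equation}\label{two}
U_N-P_2U_N=\eps w_N^+,\qquad U_N-P_1U_N-\eps h_N=\eps w_N^- .
\end{equation}
If $Z_k$ are the successive states and $\ell_k$ the actions chosen at them, summation gives
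\begin{equation}\label{loss}
U_N(z)-J_N(\sigma,z)=\eps\,\mE\sum_k\bigl(w_N^-(Z_k)1_{\{\ell_k=1\}}+w_N^+(Z_k)1_{\{\ell_k=2\}}\bigr).
\end{equation}

In case (A), write $z'\succeq z$ if $u'=u$, $s'=s$ and $y'-y\ge M|q'-q|$.

\begin{lemma}\label{mono}
At $s=1-\eps$ we have $w_N=h_N$, and at earlier grid states
\begin{equation}\label{adv}
w_N=P_1w_N^+-P_2w_N^- .
\end{equation}
Moreover, $|w_N|\le\int|\Delta|\Lambda_v^N\rho(dv)$ and $w_N$ is nondecreasing in $y$. In case (A) it is nondecreasing for the order $\succeq$.
\end{lemma}

\begin{proof}
In the definition of $w_N$, substitute the first identity of \eqref{two} under $P_1$ and the second under $P_2$. Since $P_1P_2=P_2P_1$ and $P_2h_N=h_N$, this gives \eqref{adv}. The bound follows by induction.

The right side of \eqref{adv} is monotone in $w_N$ and commutes with translations. So it suffices to check monotonicity for $h_N$. If $u'=u$ and $s'=s$, then
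\[
\log\frac{\Lambda^N_v(z')}{\Lambda^N_v(z)}=\frac12\int_{v_2}^{v_1}\bigl(y'-y-a(q'-q)\bigr)\alpha_N'(a)\,da .
\]
The integrand is nonnegative in both situations of the lemma. Hence $\Delta\Lambda_v^N(z')\ge\Delta\Lambda_v^N(z)$.
\end{proof}

\section{A limiting description}\label{lim}

Let $W=(W_1,W_2)$ be two independent Brownian motions, with drifts $v_1,v_2$ under $\mP_v$. Let $\cF_{a,a'}$ be the completed $\sigma$-field generated by $W_1$ on $[0,a]$ and $W_2$ on $[0,a']$.

A \emph{path} is a function $T$ on $[0,H]$ such that $T(0)=0$ and both $T(r)$ and $r-T(r)$ are nondecreasing. These are the times spent on the two actions. Started from $z$, a path generates the states
\[
Z(r)=z+\bigl(W_1(T(r)),\,W_2(r-T(r)),\,T(r),\,r-T(r)\bigr).
\]
A \emph{strategy} of the limiting problem is a random path such that
\begin{equation}\label{adapted}
\{T(r)>a\}\in\cF_{a,r-a},\qquad 0\le a\le r\le H .
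\end{equation}
In words, the side through which the pair of times leaves a rectangle is determined by the observations inside that rectangle. The maximum and the minimum of two strategies are strategies. Put
\[
J(T,z)=\int\Delta\,\Lambda_v(z)\,\mE_vT(H)\,\rho(dv),\qquad U(z)=\sup_TJ(T,z).
\]

Let $h=\int\Delta\Lambda_v\rho(dv)$ and $\cL_\ell=\partial_{t_\ell}+\frac12\partial^2_{x_\ell}$. Then $\cL_1h=\cL_2h=0$ and $h_y>0$. The limiting equation is
\begin{equation}\label{pde}
\max(\cL_1U+h,\ \cL_2U)=0,\qquad U=0\ \text{ at }s=1 .
\end{equation}
It becomes the equation of \cite[Section 4]{KG} after the substitution
\[
\tilde r=\Bigl(H\int\Delta^+\Lambda_v\,\rho(dv)-U\Bigr)\prod_\ell(2\pi t_\ell)^{-1/2}e^{-x_\ell^2/(2t_\ell)} .
\]

\begin{theorem}\label{smooth}
For every prior, $U\in C^1(Q)$, the gradient $\nabla_xU$ is locally Lipschitz in $x$, and \eqref{pde} holds almost everywhere. From every $z\in Q$ an optimal strategy exists, and all optimal strategies have almost surely the same $T(H)$.
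\end{theorem}

To compare the two problems, generate the incomes of each action in advance. Let $W^N_\ell(j\eps)$ be the increment of $x_\ell$ over the first $j$ batches of action $\ell$. Let $T^N(j\eps)$ be $\eps$ times the number of the first $j$ batches given to action 1. Both are interpolated linearly, and paths are kept constant after their horizon. The sign $\Rightarrow$ denotes convergence in law for the locally uniform topology.

Given disjoint open sets $\Omega_1,\Omega_2\subset Q$, we say that a path \emph{follows} them if $r-T(r)$ is constant on every interval where $Z(r)\in\Omega_1$, and $T(r)$ is constant on every interval where $Z(r)\in\Omega_2$.

\begin{theorem}\label{main}
In case (A) there is a continuous real function $b(u,q,s)$, $s<1$, depending only on $\rho$, such that the sets $\Omega_1=\{y>b\}$ and $\Omega_2=\{y<b\}$ have the following properties.
\begin{itemize}
\item[(i)] On each compact subset of $\Omega_\ell$, for all large $N$, the only Bayesian action is $\ell$.
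\item[(ii)] From every state the limiting problem has a unique optimal strategy $T^*$. For almost every $W$, it is the only path that follows $\Omega_1,\Omega_2$.
\item[(iii)] A sequence of strategies started at $z=0$ is asymptotically Bayesian if and only if $(W^N,T^N)\Rightarrow(W,T^*)$ under $v=0$. The convergence then holds under every $v$.
\item[(iv)] The strategies that apply action 1 exactly when $y>b(u,q,s)$ are asymptotically Bayesian.
\end{itemize}
These statements hold for every exponential family and all batch sizes $B=o(N)$.
\end{theorem}

\begin{theorem}\label{minimax}
Let $\Theta$ be a compact set that meets both half-planes $\Delta>0$ and $\Delta<0$. Exactly one strategy $T^*$ minimizes $\sup_\Theta(\Delta^+-\Delta\mE_vT(1))$. It is the strategy of Theorem~\ref{main} for a worst-case prior. A sequence of possibly randomized strategies is asymptotically minimax if and only if $(W^N,T^N)\Rightarrow(W,T^*)$.
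\end{theorem}

\section{Smoothness of the limiting risk}\label{reg}

This section covers both cases and proves Theorem~\ref{smooth}. If a random path $T$ is not a function of $W$, we define $\mP_v$ by keeping the conditional law of $T$ given $W$.

\begin{lemma}\label{compact}
Let $z_k\to z\in Q$.
\begin{itemize}
\item[(a)] Let $(W^k,T^k)$ come from strategies started at $z_k$, either in the limiting problem or in discrete problems with $N\to\infty$. Along a subsequence, $(W^k,T^k)\Rightarrow(W,T)$. Along any such subsequence the convergence also holds under parameters $v^k\to v$, and the payoffs tend to $J(T,z)$. The conditional quantiles $T^\gamma(r)$, $0<\gamma<1$, of $T(r)$ given $W$ are strategies, and $\mE_vT(H)=\int_0^1\mE_vT^\gamma(H)\,d\gamma$.
\item[(b)] Every strategy of the limiting problem is the limit in this sense of discrete strategies.
\item[(c)] An optimal strategy exists, and $U_N(z_N)\to U(z)$ for grid states $z_N\to z$. If the optimal strategy $T^*$ from $z$ is unique, every sequence in (a) whose payoffs tend to $U(z)$ converges to $(W,T^*)$.
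\end{itemize}
\end{lemma}

\begin{proof}
(a) Paths are 1-Lipschitz, so tightness follows from Donsker's theorem. On a bounded time interval, the likelihood ratios of $W^k$ converge jointly with the pair and have bounded second moments. This gives convergence under $v^k$. The payoffs converge by dominated convergence.

The event $\{T^k(r)>a\}$ is determined by the randomization, by $W_1^k$ up to $a+o(1)$, and by $W_2^k$ up to $r-a+o(1)$. The later increments are independent of all these. Hence, if $a$ is not an atom of $T(r)$, then $\mP(T(r)>a\mid W)$ is $\cF_{a+\delta,r-a+\delta}$-measurable for every $\delta>0$. Approximation from the right extends this to all $a$. By right-continuity of the Brownian filtration we may take $\delta=0$.

It follows that $T^\gamma(r)=\inf\{a:\mP(T(r)\le a\mid W)\ge\gamma\}$ satisfies \eqref{adapted}. It is a path because quantiles preserve the inequalities $T(r)\le T(r')\le T(r)+r'-r$ for $r<r'$. Finally, $\mE(T(H)\mid W)=\int_0^1T^\gamma(H)\,d\gamma$.

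(b) Let $T$ be a strategy and $\delta=H/n$. Consider the following rule with steps of length $\delta$. After $i$ steps of action 1 and $j$ steps of action 2, apply action 1 if and only if $T((i+j)\delta)>i\delta$. By induction its path stays within $\delta$ of $T$.

This rule is given by finitely many events from the fields $\cF_{i\delta,j\delta}$. Approximate each by a set with null boundary that depends on finitely many earlier values of $W_1,W_2$. The path changes with arbitrarily small probability. The new rule can be run on $W^N$, with steps rounded to whole batches, and the continuous mapping theorem applies. A diagonal argument completes the proof.

(c) By (a), every limit of payoffs has the form $\int_0^1J(T^\gamma,z)\,d\gamma\le U(z)$. If it equals $U(z)$, almost all $T^\gamma$ are optimal. If they all equal $T^*$, then $T=T^*$. Together with (b), this proves all three claims.
\end{proof}

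Rescale the remaining horizon to 1. For a strategy $T$ on $[0,1]$ put $\pi_T(v)=\mE_vT(1)$. By Brownian scaling,
\begin{equation}\label{env}
U(z)=\max_TF_T(z),\qquad F_T(z)=H\int\Delta\,\Lambda_v(z)\,\pi_T(H^{1/2}v)\,\rho(dv).
\end{equation}
Differentiating $\pi_T(v)=\mE[T(1)e^{v\cdot W(1)-|v|^2/2}]$ shows that $\pi_T$ and its first two derivatives are bounded by absolute constants. So the $F_T$ are uniformly bounded in $C^2$ on compact subsets of $Q$.

\begin{lemma}\label{C1}
All maximizers in \eqref{env} at a state $z$ have almost surely the same $T(1)$. Moreover, $U\in C^1(Q)$, and $\nabla U(z)=\nabla F_T(z)$ for any maximizer $T$.
\end{lemma}

\begin{proof}
Let $T,T'$ be maximizers. Apply action 1 for a short time $\tau$, reaching the state $z_\tau$. Then use, on the new increments, whichever of the rescaled strategies $T,T'$ has the larger payoff at $z_\tau$. By Taylor's formula,
\begin{align*}
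U(z)&\ge\tau h(z)+\mE\max\bigl(F_T(z_\tau),F_{T'}(z_\tau)\bigr)\\
&=U(z)+\tfrac12\bigl|\partial_{x_1}(F_T-F_{T'})(z)\bigr|\,\mE|W_1(\tau)|+O(\tau).
\end{align*}
Since $\mE|W_1(\tau)|$ is of order $\tau^{1/2}$, all maximizers have the same $\partial_{x_1}F_T(z)$. The same holds for $x_2$. Hence they have the same value of
\begin{equation}\label{square}
(\partial_{x_1}-\partial_{x_2})F_T(z)=H\int\Delta^2\Lambda_v(z)\,\pi_T(H^{1/2}v)\,\rho(dv).
\end{equation}

Now $F_{T\vee T'}+F_{T\wedge T'}=F_T+F_{T'}$, so $T\vee T'$ and $T\wedge T'$ are maximizers too. Applying \eqref{square} to them gives $\mE_v|T(1)-T'(1)|=0$ for some $v$. Thus $T(1)=T'(1)$ almost surely, and $F_T\equiv F_{T'}$.

Let $T^k$ be maximizers at states $z_k\to z$. By Lemma~\ref{compact}(a), every subsequential limit of $F_{T^k}$ in $C^1_{\rm loc}$ is an average of functions $F_{T^\gamma}$. It equals $U$ at $z$, so almost all $T^\gamma$ are maximizers at $z$, and the limit is $F_T$. Since
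\[
F_T(z_k)-F_T(z)\le U(z_k)-U(z)\le F_{T^k}(z_k)-F_{T^k}(z),
\]
$U$ is differentiable at $z$ with gradient $\nabla F_T(z)$, and this gradient is continuous.
\end{proof}

We next pass to the limit in the advantage. Formally it tends to $h+(\cL_1-\cL_2)U$, and
\[
\cL_1-\cL_2=2\partial_q+2\partial_u\partial_y .
\]
So its averages along lines involve only first derivatives of $U$. On each line, define a distribution $w$ by
\begin{equation}\label{line}
\int w\varphi\,dy=\int\bigl(h\varphi+2U_q\varphi-2U_u\varphi'\bigr)dy,\qquad\varphi\in C_c^\infty(\mathbb R).
\end{equation}
By Lemma~\ref{C1}, these averages depend continuously on the line.

\begin{lemma}\label{wlim}
On every line $w$ is a nondecreasing function, and $w$ is locally bounded on $Q$. Let $w(z\pm)$ be its one-sided limits along the line. For grid states $z_N\to z\in Q$,
\begin{equation}\label{sandwich}
w(z-)\le\liminf w_N(z_N)\le\limsup w_N(z_N)\le w(z+).
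\end{equation}
The function $w(\cdot-)$ is lower semicontinuous, $w(\cdot+)$ is upper semicontinuous, and $w-h\to0$ locally uniformly as $s\uparrow1$. In case (A), $w(\cdot\pm)$ are nondecreasing for $\succeq$. In the sense of distributions on $Q$,
\begin{equation}\label{weq}
\cL_2U=-w^+,\qquad \cL_1U+h=-w^-,\qquad \cL_1w^+=\cL_2w^- .
\end{equation}
\end{lemma}

\begin{proof}
We use the following fact \cite[Theorem 24.5]{Rock}. If finite convex functions converge on an open convex set to a differentiable function, then their subgradients at converging points converge to its gradient. By \eqref{UN}, $U_N+C(u^2+y^2+q^2)$ is locally convex in $(u,y,q)$, with $C$ independent of $N$. So by Lemmas~\ref{compact} and~\ref{C1}, difference quotients of $U_N$ in $u$ and $q$ over vanishing steps converge locally uniformly to $U_u$ and $U_q$.

Take a converging sequence of grid lines. In the next formula the arguments of $U_N$ are $(u,y,q)$, and the total time is $s+\eps$. A shift of the variable $y$ gives
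\begin{align*}
\eps\int(w_N-h_N)\varphi\,dy
={}&\mE\int\bigl[U_N(u+\eta,y,q+\eps)-U_N(u+\eta,y,q-\eps)\bigr]\varphi(y-\eta)\,dy\\
&+\mE\int U_N(u+\eta,y,q-\eps)\bigl[\varphi(y-\eta)-\varphi(y+\eta)\bigr]dy .
\end{align*}
The first term is $2\eps\int U_q\varphi\,dy+o(\eps)$. The bracket in the second is $-2\eta\varphi'(y)+O(|\eta|^3)$. Since $\mE\eta=0$ and $\mE\eta^2=\eps$, the second term is $-2\eps\int U_u\varphi'dy+o(\eps)$. Thus $\int w_N\varphi\,dy\to\int w\varphi\,dy$.

The bound and both kinds of monotonicity now pass from Lemma~\ref{mono} to $w$. A value of a nondecreasing function lies between its averages over short intervals to the left and to the right. This gives \eqref{sandwich}, and, by continuity of the averages, the semicontinuity. By Lemma~\ref{C1} and \eqref{env}, $|U|+|U_u|+|U_q|\le CH$ locally. So the same argument applied to \eqref{line} gives $w-h\to0$ as $s\uparrow1$.

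On each line $w$ has at most countably many jumps. By \eqref{sandwich}, the functions $w_N$, extended as step functions of $s$, converge to $w$ almost everywhere. Multiply \eqref{two} by a smooth test function, integrate in $(u,y,q)$, and sum over the grid values of $s$. Move $P_\ell$ onto the test function and apply Taylor's formula to it. In the limit this gives the first two identities of \eqref{weq}. The third follows because $\cL_1,\cL_2$ commute and $\cL_2h=0$.
\end{proof}

By \eqref{weq} and Lemma~\ref{C1}, $U_{x_1x_1}$ and $U_{x_2x_2}$ are locally bounded, and \eqref{pde} holds almost everywhere. By \eqref{env}, the matrix $D_x^2U+CI$ is locally nonnegative definite. Its diagonal is bounded, so $U_{x_1x_2}$ is locally bounded too. This completes the proof of Theorem~\ref{smooth}.

\section{Switching surface}\label{surf}

In both cases (A) and (B), define the disjoint open sets
\begin{equation}\label{Omega}
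\Omega_1=\{z\in Q:w(z-)>0\},\qquad\Omega_2=\{z\in Q:w(z+)<0\}.
\end{equation}
In this section we assume (A) and prove that $w$ is strictly increasing on every line. In particular, there is no region of indifference between the actions.

\begin{lemma}\label{nonzero}
The function $w$ is not equal to a nonzero constant on any interval of a line.
\end{lemma}

\begin{proof}
By symmetry, suppose $w=c>0$ on an open interval containing $z$ and $z+\delta e$, with $\delta>0$. Take grid states $z_N\to z$, and apply action 1 from $z_N$ to the end. Let $Z$ be the state before the last batch, and let $A_N$ be the event that $w_N>0$ at all states up to and including $Z$.

Put $\phi=w_N^+(\cdot+\delta e)-w_N^+\ge0$. By \eqref{adv} and monotonicity,
\[
w_N^+\le1_{\{w_N>0\}}P_1w_N^+,\qquad \phi\ge1_{\{w_N>0\}}P_1\phi .
\]
Iterating these inequalities gives
\[
w_N^+(z_N)\le\mE\bigl[h_N(Z)1_{A_N}\bigr],\qquad
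\phi(z_N)\ge\mE\bigl[(h_N(Z+\delta e)-h_N(Z))1_{A_N}\bigr].
\]
By \eqref{sandwich}, the left sides tend to $c$ and $0$. Since $\mE h_N(Z)^2$ is bounded, the first inequality gives $\liminf\mP(A_N)>0$. The difference in the second is nonnegative and converges locally uniformly to a positive continuous function, and $Z$ is tight. So $\liminf\phi(z_N)>0$, a contradiction.
\end{proof}

\begin{lemma}\label{zero}
The function $w$ does not vanish on any interval of a line.
\end{lemma}

\begin{proof}
Suppose it does. We show that an interval of the same length persists up to the terminal time. Measure $(u,y,q,s)$ from the center of the interval, so that $w(0,y,0,0)=0$ for $|y|<\delta$. We may take $\delta\le1\le M$. All sets below are intersected with $Q$.

By monotonicity for $\succeq$, $w$ vanishes on the set $u=s=0$, $|y|+M|q|<\delta$. By semicontinuity, $w$ is continuous in all variables at the points of this set.

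\emph{Step 1: half of the interval persists on all nearby later lines.} Let
\[
\phi_1=w^+(\cdot+\tfrac\delta2e)-w^+(\cdot-\tfrac\delta2e),\qquad
\phi_2=w^-(\cdot-\tfrac\delta2e)-w^-(\cdot+\tfrac\delta2e).
\]
Both functions are nonnegative, and their sum is $\psi=w(\cdot+\frac\delta2e)-w(\cdot-\frac\delta2e)$. By \eqref{weq},
\begin{equation}\label{lin}
\cL_1\phi_1+\cL_2\phi_2=0 .
\end{equation}
The adjoint operators are $\cL^*_{1,2}=-\partial_s\mp\partial_q+\frac12(\partial_u\pm\partial_y)^2$. We construct a common subsolution. Put $c=\delta^2/(4+4M)^2$, and for $s>0$ let
\[
d=\sqrt{u^2+2s},\qquad\chi=c-y^2-q^2-16d,\qquad
G=\frac{e^{-u^2/(2s)}}{\sqrt{2\pi s}},\qquad\zeta=G\,(\chi^+)^3 .
\]
Since $\cL_\ell^*G=0$ and $a\mapsto(a^+)^3$ is convex, $\cL_\ell^*\zeta\ge3G(\chi^+)^2\mathcal A_\ell\chi$, where $\mathcal A_\ell=\cL_\ell^*-(u/s)(\partial_u\pm\partial_y)$. On $\{\chi>0\}$ we have $|y|,|q|,d\le1$. Using $d^2\ge2s$ and $d\ge|u|$, we get there
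\[
\mathcal A_\ell\chi=\pm2q-1\pm\frac{2yu}s+16\Bigl(\frac1d-\frac s{d^3}+\frac{u^2}{sd}\Bigr)
\ge-3-\frac{2|u|}s+\frac{4d}s\ge\frac4d-3>0 .
\]

Test \eqref{lin} against $\zeta$ multiplied by a nonnegative cutoff in $s$. This shows that
\[
I(s)=\iiint\psi\zeta\,du\,dy\,dq
\]
is nonincreasing. The function $\psi$ is continuous and zero at the points with $u=s=0$, $y^2+q^2\le c$, so $I(0+)=0$. Therefore $\psi=0$ almost everywhere on $\{\chi>0\}$.

Let $O=\{(u,q,s):s>0,\ q^2+16d<c\}$. On almost every line over $O$, the function $w$ is then constant for $|y|<\delta/2$. The constant is zero by Lemma~\ref{nonzero}. By continuity of the averages \eqref{line}, this holds on every line over $O$.

\emph{Step 2: the full length is recovered.} Over $O$ we now have $w^-=0$ for $y>-\delta/2$. So $w\ge0$ and $\cL_1w=0$ in that region. Put $\kappa=c/30$. For a nonnegative $\varphi\in C_c^\infty(0,\delta)$ let
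\[
k(f,\tau)=\int w(f,y+f,\tau,\tau)\,\varphi(y)\,dy,\qquad|f|\le\kappa,\quad0\le\tau\le\kappa^2 .
\]
Here $f$ and $\tau$ are increments of $x_1$ and $t_1$, while $x_2,t_2$ stay fixed. For $\tau>0$ all the points involved lie in the region just described.

The averages of $w$ in $y$ are continuous on $Q$, and $\cL_1$ acts only on $(x_1,t_1)$. So the equation holds on each plane with fixed $(x_2,t_2)$, and $k_\tau+\frac12k_{ff}=0$ for $\tau>0$. The function $k$ is continuous and nonnegative, and $k(0,0)=0$. By the strong maximum principle, $k\equiv0$. The same argument applies to action 2. Hence
\[
w(f,y+f,\tau,\tau)=0=w(f,-y-f,-\tau,\tau),\qquad0<y<\delta .
\]
Take $f=M\tau$, which is at most $\kappa$. Each point $(f,y',0,\tau)$ with $|y'|\le y$ lies between these two points in the order $\succeq$. Thus
\[
w(M\tau,y',0,\tau)=0,\qquad|y'|<\delta,\quad0\le\tau\le\kappa^2 .
\]

Since $\kappa$ depends only on $\delta$ and $M$, finitely many repetitions carry this identity up to the terminal time. By Lemma~\ref{wlim}, $h$ then vanishes on an interval of a terminal line. This contradicts $h_y>0$.
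\end{proof}

Next we show that $w$ takes both signs on every line. Let $T$ be optimal from $z$. Since $U(z)\ge0$,
\[
\int|\Delta|\Lambda_v\,\mE_vT(H)\,\rho(dv)\le2H\int\Delta^+\Lambda_v\,\rho(dv)\to0\qquad(y\to-\infty).
\]
As $v$ is bounded, Lemma~\ref{C1} gives $U_u,U_q\to0$, while $h\to-\infty$. So $w\to-\infty$ by \eqref{line}. For $y\to+\infty$, use the same argument with $U-Hh\ge0$ and $H-T(H)$ in place of $U$ and $T(H)$. Formula \eqref{line} is unchanged by this replacement, because $(\cL_1-\cL_2)(Hh)=0$.

Hence $w$ changes sign at exactly one point $y=b(u,q,s)$ of each line, and the sets \eqref{Omega} are $\{y>b\}$ and $\{y<b\}$. Both are open, so $b$ is continuous. Theorem~\ref{main}(i) now follows from \eqref{sandwich}.

\section{Convergence of strategies}\label{conv}

The next lemma holds in both cases, with the sets \eqref{Omega}.

\begin{lemma}\label{follow}
\begin{itemize}
\item[(a)] Every optimal strategy follows $\Omega_1,\Omega_2$ almost surely. So does every limit of discrete strategies that always apply action $\ell$ in $\Omega_\ell$.
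\item[(b)] Let $T\le T'$ be optimal strategies from $z$. Almost surely, for all $a,a'>0$ with $a+a'<H$ and $T(a+a')<a<T'(a+a')$,
\begin{equation}\label{between}
z+(W_1(a),W_2(a'),a,a')\notin\Omega_1\cup\Omega_2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $g\ge0$ be continuous with compact support in $\Omega_1$. The integral
\[
\int_0^Hg(Z(r))\,d(r-T(r))
\]
is a bounded continuous functional of $(W,T)$. For discrete strategies it differs from $\eps\sum_kg(Z_k)1_{\{\ell_k=2\}}$ by a quantity that tends to zero in probability. This sum is zero for the strategies in the second claim.

By Lemma~\ref{compact}, an optimal strategy is the limit of discrete strategies with $U_N-J_N\to0$. By \eqref{sandwich}, $g\le Cw_N^+$ for large $N$. So by \eqref{loss} the sum tends to zero in mean.

In both situations the limiting integral vanishes almost surely. Take countably many $g$, and argue in the same way for $\Omega_2$.

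(b) Fix rational $a,a'$. Put $S(r)=a+(r-a-a')/2$ and $T''=T\vee(S\wedge T')$. Then $T''$ is a strategy. By Theorem~\ref{smooth}, $T(H)=T'(H)$, so $T''$ has the same final value and is optimal.

If $T(a+a')<a<T'(a+a')$, then $T''=S$ near $r=a+a'$. Both action times increase there, so (a) gives \eqref{between}. Since $\Omega_1\cup\Omega_2$ is open, the conclusion extends to all $a,a'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)--(iv)]
For fixed $a,a'>0$, the vector $(W_1(a),W_2(a'))$ has a density. So the state in \eqref{between} lies on the graph of $b$ with probability zero. Apply Lemma~\ref{follow}(b), with rational $a,a'$, to the minimum and maximum of two optimal strategies. It shows that they coincide. Thus $T^*$ is unique, and it follows $\Omega_1,\Omega_2$.

Let $T_\delta$ be the optimal strategy from $z+\delta e$, driven by the same $W$. Fix $\delta>0$ and a realization of $W$ for which $T_\delta$ follows $\Omega_1,\Omega_2$. Let $T$ be any path that follows these sets from $z$. We claim that $T\le T_\delta$.

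If $T(r_1)>T_\delta(r_1)$, let $r_0$ be the last time of equality before $r_1$. At time $r_0$ the two states are $Z(r_0)$ and $Z(r_0)+\delta e$. Each line meets the switching surface only once. So either the first state is in $\Omega_2$, or the second is in $\Omega_1$. Just after $r_0$, either $T$ is constant or $T_\delta$ has slope 1. Both possibilities contradict the choice of $r_0$.

In the same way $T\ge T_{-\delta}$, and both bounds also hold for $T^*$. By Lemma~\ref{compact}(c), $\mE(T_\delta(r)-T_{-\delta}(r))\to0$ as $\delta\to0$. Along a subsequence the difference tends to zero almost surely at all rational $r$. So outside one null set every such path $T$ equals $T^*$. This proves (ii).

A sequence is asymptotically Bayesian exactly when its payoffs tend to $U(0)$. So (iii) follows from (ii) and Lemma~\ref{compact}. By Lemma~\ref{follow}(a), every subsequential limit of the strategies in (iv) follows $\Omega_1,\Omega_2$. It equals $T^*$ by (ii), and (iii) gives (iv).
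\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
Let $L(T,v)=\Delta^+-\Delta\mE_vT(1)$ and $R(\rho)=\inf_T\int L(T,v)\rho(dv)$. As an infimum of weakly continuous functions, $R$ attains its maximum over probability measures on $\Theta$ at some $\rho_0$.

For a prior that charges both half-planes, $R>0$. Indeed, the infimum is attained, and $T(1)$ cannot be almost surely both 0 and 1. For all other priors $R=0$. So $\rho_0$ charges both half-planes and has a unique optimal strategy $T^*$.

Fix $v\in\Theta$, and let $T_\lambda$ be optimal for $\rho_\lambda=(1-\lambda)\rho_0+\lambda\delta_v$. Then
\[
R(\rho_0)\ge R(\rho_\lambda)=(1-\lambda)\int L(T_\lambda,\cdot)\,d\rho_0+\lambda L(T_\lambda,v).
\]
It follows that $L(T_\lambda,v)\le R(\rho_0)$, and that $\int L(T_\lambda,\cdot)\,d\rho_0\to R(\rho_0)$ as $\lambda\to0$. Lemma~\ref{compact} now gives $L(T^*,v)\le R(\rho_0)$. So $T^*$ is minimax, with value $R(\rho_0)$. Any minimax strategy is optimal for $\rho_0$ and therefore equals $T^*$.

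If discrete strategies converge to $(W,T^*)$, their normalized regrets converge to $L(T^*,\cdot)$ uniformly on $\Theta$, by Lemma~\ref{compact}(a). Since $R_N^M(\Theta)\ge R_N(\rho_0)$, they are asymptotically minimax, and $(DN)^{-1/2}R^M_N(\Theta)\to R(\rho_0)$. Conversely, an asymptotically minimax sequence is then asymptotically Bayesian for $\rho_0$, and Theorem~\ref{main}(iii) applies.
\end{proof}

\section{Classical solutions}\label{class}

We call $U$ a \emph{classical solution} if, in addition to Theorem~\ref{smooth}, its second derivatives in $x$ are continuous. Consider priors of the form
\begin{equation}\label{level}
\rho(dv)=\exp\bigl\{c_1v_1+c_2v_2-\tfrac12(A_1v_1^2+A_2v_2^2)\bigr\}\,\nu(d\Delta)\,dv_1
\end{equation}
for which $Q\supset Q_+$. When $c_\ell=A_\ell=0$, these are the shift-invariant priors used in the minimax theory of batch processing \cite{K18,K20}. Every nondegenerate normal prior also has this form. If its covariance matrix is $\Sigma$, then
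\[
A_1=(\Sigma_{22}-\Sigma_{12})/\det\Sigma,\qquad A_2=(\Sigma_{11}-\Sigma_{12})/\det\Sigma .
\]

\begin{theorem}\label{classical}
For a prior \eqref{level}, $U$ is a classical solution of \eqref{pde} in $Q_+$ if and only if neither $A_1$ nor $A_2$ lies in $(-1,0)$. In either case the optimal strategy from every state of $Q$ is unique.
\end{theorem}

Thus the solution is classical for shift-invariant priors and for independent normal priors. It is not classical for the normal prior with $\Sigma_{11}=1$, $\Sigma_{12}=2$, $\Sigma_{22}=6$, for which $A_2=-1/2$.

\begin{proof}
We first reduce to one space variable, as is done for invariant priors in \cite{K18,K20}. Absorb $c_\ell$ into $x_\ell$, and put $\theta_\ell=t_\ell+A_\ell$. The sum $\theta=\theta_1+\theta_2$ is positive on $Q$, since otherwise the integral over $v_1$ diverges.

Adding a common drift $k$ to $W_1$ and $W_2$ maps the set of strategies onto itself. So the substitution $v\to v+(k,k)$ gives
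\[
U(x_1,x_2,t)=e^{ku-k^2\theta/2}\,U(x_1-k\theta_1,x_2-k\theta_2,t).
\]
The same identity holds for $h$. It also holds for $w$, because this transformation commutes with $\cL_1$ and $\cL_2$. Taking $k=u/\theta$, we see that each of $F=U,h,w$ has the form
\[
F=\Phi\,\hat F(p,t_1,t_2),\qquad p=\frac{\theta_2x_1-\theta_1x_2}\theta,\qquad\Phi=\theta^{-1/2}e^{u^2/(2\theta)} .
\]
Here $\cL_\ell\Phi=0$ and $\partial_yp=1/2$. In particular, $\hat w$ is nondecreasing in $p$.

\emph{Sufficiency.} By Theorem~\ref{smooth}, $\hat U\in C^1$, and almost everywhere
\[
\max\bigl(\theta_2^2\hat U_{pp}+f_1,\ \theta_1^2\hat U_{pp}+f_2\bigr)=0
\]
for some continuous functions $f_1,f_2$. Where $\theta_1\theta_2\ne0$, this gives
\[
\hat U_{pp}=\min(-f_1/\theta_2^2,\ -f_2/\theta_1^2),
\]
which is continuous. If $A_1,A_2\notin(-1,0)$, this covers all of $Q_+$.

\emph{Necessity.} By symmetry, let $A_2\in(-1,0)$. Suppose $U$ is classical, so that $w$ is continuous. On the hyperplane $t_2=-A_2$ we have $p=-x_2$ and $\cL_1(\Phi\hat F)=\Phi\,\partial_{t_1}\hat F$. Also,
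\[
\hat h=\sqrt{2\pi}\int\Delta e^{\Delta p}\,\nu(d\Delta)
\]
does not depend on $t_1$, is strictly increasing in $p$, and vanishes at some $p_0$.

Fix $p>p_0$. On the open set $\{w>0\}$ we have $\cL_1w=0$, so $\hat w$ is locally constant in $t_1$ wherever it is positive. It tends to $\hat h(p)>0$ at the terminal time. By continuity, $\hat w=\hat h(p)$ for all $t_1$. Then \eqref{weq} gives $\partial_{t_1}\hat U=-\hat h$, that is, $U=Hh$. Letting $p\downarrow p_0$, we find a state with $U=h=0$.

From this state, apply each action for time $H/3$, reaching a state $Z$. For the remaining time apply action 1 if $h(Z)>0$ and action 2 otherwise. The payoff is $(H/3)\mE h^+(Z)>0$, a contradiction.

\emph{Uniqueness.} Suppose two optimal strategies differ. By Lemma~\ref{follow}(b), there are a rectangle of pairs $(a,a')$ and an event of positive probability on which \eqref{between} holds throughout the rectangle. Shrink the rectangle so that $\theta_1\theta_2\ne0$ on it. Then $w$ is continuous at these times and vanishes at the states in \eqref{between}.

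The value of $p$ at the center of the rectangle has a continuous distribution. So the event contains two outcomes with different values of $p$ there. By monotonicity in $p$, $\hat w$ vanishes between the two corresponding graphs. Hence it vanishes on an open box $I\times V$, where $V$ is a rectangle of times.

For times in $V$, equation \eqref{weq} gives $\cL_1w=0$ when $p>\inf I$, and $\cL_2w=0$ when $p<\sup I$. Solutions of the heat equation are analytic in the space variable, so $w=0$ on $\mathbb R^2\times V$. Thus $\cL_2U=0$ there. For small $\tau$ it follows that $U(z)=\mE U(z+(0,W_2(\tau),0,\tau))$. Combining this with $Hh\le U\le H\int\Delta^+\Lambda_v\rho(dv)$ gives
\[
\tau\int\Delta^+\Lambda_v(z)\,\rho(dv)\le H\int\Delta^-\Lambda_v(z)\,\rho(dv)
\]
for all $x$. This fails as $y\to\infty$.
\end{proof}

For a nondegenerate normal prior, $0\in Q$. If this prior is restricted to admissible means, the proof of Lemma~\ref{compact} at $z=0$ applies to every exponential family, because the integrands of the payoffs are dominated by $|\Delta|$. So Theorem~\ref{main}(iii) also holds for all such priors, including those for which the equation has no classical solution.

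The proofs give no rate of convergence. They use the total order on the final allocations of two actions, so they do not extend directly to three or more arms.

\end{document}
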